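\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\title{\LARGE \bf Two-Copy Multipliers of Bounded Order Can Miss the
Lipschitz Constant on Every Realization of a ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a lower bound for semidefinite certificates of the
Lipschitz constant of a ReLU neural network (NN). We study the two-copy
linear matrix inequality (LMI) of Biert\"umpfel, Hu, and Seiler with
multipliers of order $k$. These are sums of quadratic constraints (QCs)
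that each involve at most $k$ neurons of one copy and any number of
neurons of the other. LipSDP and the polynomial-size multipliers used in
that work have order one. For every $k\ge1$ we construct a feedforward NN
with $3k+2$ neurons and Lipschitz constant one that has the following
property. No well-posed ReLU NN with the same input/output map, of any
size or depth, certifies the bound one with a multiplier of order $k$.
For $k=1$, four neurons with rational weights and no biases suffice.
Moreover, approximating the map within $\varepsilon$ on a fixed box and
certifying $1+\varepsilon$ at order $k$ requires
$\Omega(\log(1/\varepsilon))$ neurons, and a power of $1/\varepsilon$ at
fixed depth. In contrast, the complete set of QCs certifies every bound
above one on the original NN. The logarithmic rate is optimal. Every
continuous piecewise affine map on a polytope can be approximated within
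$\varepsilon$ by an implicit NN with $O(\log(1/\varepsilon))$ neurons on
which LipSDP certifies the Lipschitz constant of the map.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how far semidefinite bounds on the Lipschitz constant
of a ReLU neural network (NN) can be improved. LipSDP~\cite{lipsdp}
describes each neuron by an incremental quadratic constraint (QC).
Biert\"umpfel, Hu, and Seiler~\cite{twocopy} instead apply biased QCs to
two copies of the NN. They test three classes of multipliers of
polynomial size, taken from~\cite{fazlyab22,ebihara24}, and a complete
set of QCs that extends~\cite{noori}. Only the complete set recovers the
Lipschitz constant in all of their examples, but it consists of $4^m$
copositivity conditions for $m$ neurons.

There are two natural ways to avoid this cost. The first is to apply the
complete set to small groups of neurons, as is done for reachability
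analysis in~\cite{khalife}. The second is to change the realization,
i.e., to analyze a different NN with the same input/output map. This
includes removing dead neurons, merging layers, and adding auxiliary
neurons. The examples of conservatism in~\cite{gronqvist,kuang,twocopy}
concern a given realization, so they do not exclude the second remedy.
Obstructions that hold for every realization are known for the much
weaker bound given by the product of layer
norms~\cite{huster,anil,neumayer}. On the positive side, several
certified architectures were recently shown to be dense in the
$1$-Lipschitz maps~\cite{goujon,murari26}. Scalar piecewise affine
$1$-Lipschitz maps even have exact realizations that are certified by
non-quadratic block norms~\cite{murari25}.

We show that the two remedies together cannot replace the complete set.
The smallest of our examples is
\begin{equation}\label{eq:small}
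f(x_1,x_2,s)=\min\Big\{|x_1|,\,
\max\Big\{s,\,-\tfrac{|3x_1+4x_2|}{5}\Big\}\Big\}.
\end{equation}
Its gradient is a unit vector on every piece, so its Lipschitz constant
is one. However, neither LipSDP nor the polynomial-size multipliers
in~\cite{twocopy} certify this value on any well-posed ReLU NN that
computes $f$. We are not aware of an earlier example with this property,
even for LipSDP.

The paper has two contributions. First, Section~\ref{sec:main} proves a
lower bound for multipliers of any fixed order. It holds for all
well-posed NNs, feedforward or implicit, and it tolerates approximation
error. An accuracy $\varepsilon$ requires $\Omega(\log(1/\varepsilon))$
neurons, and a power of $1/\varepsilon$ at fixed depth. Second,
Section~\ref{sec:upper} shows that the logarithmic rate is optimal when
implicit NNs and approximation error are allowed. LipSDP already achieves
this rate for every continuous piecewise affine map on a polytope.

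The lower bound was suggested by the dense perpendicular creases that can
obstruct the fold-and-cut construction in
origami~\cite[Ch.~17]{demaine}. The upper bound combines three known
tools: nonnegative factorizations~\cite{yannakakis}, repeated
reflections~\cite{bental,kaibel}, and the lurking isometry argument of
realization theory~\cite{agler}.

\paragraph*{Notation}
The Euclidean norm is $\norm{\cdot}$, and $|v|$ is the elementwise
absolute value. The standard basis vectors are $e_i$. The ReLU is
$\phi(t)=\max(t,0)$, and $\Phi$ applies it elementwise. Signals of the two
copies carry a bar and a hat, and their difference is denoted by
$\Delta$, e.g., $\Delta u=\bar u-\hat u$.

\section{Problem Formulation}\label{sec:problem}

We use the NN model of~\cite{twocopy}. An NN with $m$ neurons relates
$u\in\R^{n_u}$ and $y\in\R^{n_y}$ through the affine equations
\begin{equation}\label{eq:lft}
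\begin{split}
y&=G_{11}+G_{12}u+G_{13}w,\\
v&=G_{21}+G_{22}u+G_{23}w,
\end{split}
\end{equation}
and the nonlinear equation $w=\Phi(v)\in\R^m$. It is well-posed if these
equations have exactly one solution for each $u$. It is feedforward with
depth $\ell$ if the neurons split into $\ell$ layers such that each $v_i$
depends only on $u$ and on earlier layers. Skip connections are allowed.

A \emph{cell} of a well-posed NN is the set of all inputs that share one
activation pattern $\{i:v_i>0\}$. The nonempty cells partition
$\R^{n_u}$, and we denote their number by $P\le 2^m$. A convex combination
of two solutions with the same pattern is again a solution with that
pattern. Hence each cell is convex, its closure is a polyhedron, and
$(v,w,y)$ is an affine function of $u$ on this closure.

Let $f$ be a map with Lipschitz constant $L$ and let $\mathcal U$ be a box.
Our goal is to determine how many neurons an NN $g$ needs so that it has a
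certified global Lipschitz bound $\gamma$ with
\begin{equation}\label{eq:goal}
\gamma\le L+\varepsilon
\quad\text{and}\quad
\sup_{u\in\mathcal U}\norm{g(u)-f(u)}\le\varepsilon .
\end{equation}
An exact realization of $f$ with an exact certificate satisfies
\eqref{eq:goal} with $\varepsilon=0$.

\section{Background}\label{sec:back}

This section recalls the two-copy condition and classifies its multipliers
by the number of neurons that they couple.

\subsection{The Two-Copy Condition}

A \emph{biased QC} is a polynomial $q(\bar v,\hat v,\bar w,\hat w)$ of
degree at most two that is nonnegative whenever $\bar w=\Phi(\bar v)$ and
$\hat w=\Phi(\hat v)$. We identify $q$ with its coefficient matrix, the
multiplier. The \emph{complete set} consists of all biased QCs. It is
characterized by copositivity in~\cite[Thm.~2]{twocopy}.

\begin{defn}
A biased QC $q$ \emph{certifies} the bound $\gamma\ge0$ for an NN if
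\begin{equation}\label{eq:lmi}
\gamma^2\norm{\Delta u}^2-\norm{\Delta y}^2
-q(\bar v,\hat v,\bar w,\hat w)\ge0
\end{equation}
for all $(\bar u,\hat u,\bar w,\hat w)$, where the signals $v$ and $y$ of
each copy are defined by~\eqref{eq:lft}.
\end{defn}

Condition~\eqref{eq:lmi} is the linear matrix inequality (LMI)
$L_{\rm e}\preceq0$ of~\cite[Thm.~3]{twocopy}. It implies that a
well-posed NN is $\gamma$-Lipschitz. LipSDP is the special case
$q=2\Delta w^\top\Lambda(\Delta v-\Delta w)$, where $\Lambda$ is diagonal
and nonnegative.

\subsection{Multipliers of Bounded Order}

\begin{defn}\label{def:order}
A multiplier has \emph{order} $k$ if it is the sum of a positive
semidefinite matrix and finitely many biased QCs $q_1,\ldots,q_J$ with the
following property. For each $j$, there is one of the two copies in which
$q_j$ depends on at most $k$ of the pairs $(v_i,w_i)$.
\end{defn}

The number of terms and their dependence on the other copy are not
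restricted. Thus order $k$ includes the complete sets of all groups of $k$
neurons, taken in both copies. It also includes the complete set of each
single copy.

\begin{lem}\label{lem:orderone}
The following multipliers in~\cite{twocopy} have order one: the LipSDP,
doubly hyperdominant, affine, and nonnegative multipliers, and the
copositive multiplier with copositivity replaced by the
semidefinite-plus-nonnegative condition.
\end{lem}
\begin{proof}
Let $z$ collect $1$ and the entries of $w$ and $w-v$ from both copies.
Each listed multiplier is a sum of a positive semidefinite form,
nonnegative multiples of products $z_iz_j$, and real multiples of terms
$w_i(w_i-v_i)$. Each term of the last two types is a biased QC on at most
two of the $2m$ neurons. Hence it involves at most one neuron in one of
the copies.
\end{proof}

\subsection{The Complete Set}

For comparison, we record what the complete set achieves. The proof is a
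standard penalty argument. The statement refers to exact copositivity and
not to its relaxation.

\begin{prop}\label{prop:complete}
Consider a feedforward NN $f$ with Lipschitz constant $L$, and assume that
$G_{22}$ has full column rank. Then every $\gamma>L$ is certified by a
multiplier in the complete set.
\end{prop}
\begin{proof}
Define affine functions of $(v,w)$ by
\begin{align*}
u&:=G_{22}^\dagger(v-G_{21}-G_{23}w),\\
r&:=v-G_{21}-G_{22}u-G_{23}w,
\end{align*}
and define $y$ by~\eqref{eq:lft}. If $w=\Phi(v)$, then $y$ is the output of
the NN with input $u$ and bias $G_{21}+r$. Forward substitution gives
$\norm{y-f(u)}\le C\norm r$ for a constant $C$. Thus
$\norm{\Delta y}\le L\norm{\Delta u}+C(\norm{\bar r}+\norm{\hat r})$, and
\[
q:=\gamma^2\norm{\Delta u}^2-\norm{\Delta y}^2
+\tau(\norm{\bar r}^2+\norm{\hat r}^2)
\]
is a biased QC for large $\tau$. If $v$ is given by~\eqref{eq:lft}, then
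$u$ is the actual input and $r=0$. Hence \eqref{eq:lmi} holds with
equality.
\end{proof}

\section{Main Results}\label{sec:main}

We first show that a change of realization can remove conservatism. We
then construct NNs for which it cannot.

\subsection{Motivation}

The motivating example of~\cite{twocopy} is $y=2\phi(u+1)-4\phi(u-1)$,
with Lipschitz constant $2$. LipSDP and the three polynomial-size
multipliers are reported there to give the bound $4$. The same map is
computed by
\[
w_1=\phi(u+1),\quad w_2=\phi(w_1-2),\quad y=2w_1-4w_2 .
\]
For this realization take $\gamma=2$ and the LipSDP multiplier with
$\Lambda=\operatorname{diag}(4,8)$. The left side of~\eqref{eq:lmi} equals
$4(\Delta u-\Delta w_1)^2$, so LipSDP is exact.

An obstruction for all realizations must therefore come from the map
itself. Ours has three ingredients. First, a certificate splits the slack
$\gamma^2\norm{\Delta u}^2-\norm{\Delta y}^2$ into nonnegative terms, and
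each term defines a notion of length. Second, these lengths are nearly
preserved by sliding along segments on which the slack nearly vanishes.
Third, we choose $f$ so that such segments generate a dense group of
rotations. Each length must then be nearly isotropic, whereas a QC on few
neurons measures only few directions.

\subsection{The Networks}

Fix $d\ge2$ and an angle $\theta$. We assume that $\alpha:=\theta/\pi$
satisfies, for some $c_0>0$ and $\mu\ge1$,
\begin{equation}\label{eq:dioph}
\dist(n\alpha,\Z)\ge c_0\,n^{-\mu},\qquad n=1,2,\ldots
\end{equation}
The quadratic irrational $\alpha=(\sqrt5-1)/2$ satisfies this with
$\mu=1$. The angle with $e^{{\rm i}\theta}=(3+4{\rm i})/5$ satisfies it for
some $\mu$. Indeed, $z=e^{2{\rm i}\theta}$ is not one of the roots of unity
$\pm1,\pm{\rm i}$ of $\mathbb Q({\rm i})$. For a nonzero algebraic number
$z$ that is not a root of unity, Baker's theorem gives $c,\mu>0$ such that
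$|z^n-1|\ge c\,n^{-\mu}$ for all $n\ge1$~\cite[Thm.~3.1]{baker}.

Define unit vectors in $\R^d$ by
\[
\nu_1=e_1,\qquad \nu_i=\cos\theta\,e_1+\sin\theta\,e_i,\quad i=2,\ldots,d,
\]
and the reflections $R_i=I-2\nu_i\nu_i^\top$. The product $T_i:=R_iR_1$
rotates the $(e_1,e_i)$-plane by the angle $2\pi\alpha$. Our NNs have the
input $u=(x,s)$ with $x\in\R^d$ and take the form
\begin{equation}\label{eq:f}
f(x,s)=\Pi(s)-\sum_{i=1}^d p_i\,
\phi\big(p_i^\top\Pi(s)-\beta-|\nu_i^\top x|\big).
\end{equation}
Each absolute value uses one neuron because $|t|=2\phi(t)-t$. We use two
choices for the remaining data.

\begin{exmp}\label{ex:small}
Let $d=2$, $s\in\R$, $p_1=1$, $p_2=-1$, $\beta=0$, and $\Pi(s)=s$. This NN
has four neurons and no biases. It equals~\eqref{eq:small} if
$e^{{\rm i}\theta}=(3+4{\rm i})/5$.
\end{exmp}

\begin{exmp}\label{ex:large}
Let $d\ge2$, $s\in\R^2$, $\psi=\pi/(2d)$, and
\[
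p_i=\begin{bmatrix}\cos (i\psi)\\ \sin (i\psi)\end{bmatrix},\qquad
\beta=\frac{1+\cos\psi}{1-\cos\psi}.
\]
Let $\Pi$ apply, in sequence, the orthogonal projections onto the
half-planes
\begin{equation}\label{eq:half}
(p_i+p_{i+1})^\top s\le2\beta,\qquad i=1,\ldots,d-1 .
\end{equation}
Each projection uses one neuron, so this NN has $3d-1$ neurons.
\end{exmp}

Both NNs are feedforward. The $\nu_i$ span $\R^d$ and the $p_i$ span the
space of $s$. Hence $G_{22}$ has full column rank and
Proposition~\ref{prop:complete} applies.

Let $\mathcal U=[-\beta-1,\beta+1]^{n_u}$. We identify $x\in\R^d$ with the
input $(x,0)$ and denote the closed unit ball of $\R^d$ by $B$. A segment
in $\mathcal U$ is called \emph{tight} if its length is at most $\beta+1$
and $f$ preserves distances on it. For $x\in B$ define
\begin{align*}
A_i(x)&:=\big(x,\ (\beta+|\nu_i^\top x|)\,p_i\big),\\
E_i(x)&:=\big(x-\nu_i\nu_i^\top x,\ (\beta+|\nu_i^\top x|)\,p_i\big).
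\end{align*}
Note that $E_i(R_ix)=E_i(x)$.

\begin{lem}\label{lem:f}
In both examples, $f$ has Lipschitz constant one and $f(x,0)=0$. The
segments $[x,A_i(x)]$ and $[A_i(x),E_i(x)]$ are tight for all $x\in B$ and
all $i$.
\end{lem}
\begin{proof}
We use two properties:
\begin{enumerate}
\item[(a)] For each $s$, at most one $i$ has $p_i^\top\Pi(s)>\beta$.
\item[(b)] If $0\le t\le\beta+1$, then $\Pi(tp_i)=tp_i$ and
$t\,p_j^\top p_i\le\beta$ for $j\ne i$.
\end{enumerate}
Both are immediate in Example~\ref{ex:small}. In Example~\ref{ex:large},
the normals in~\eqref{eq:half} have nonnegative inner products. Thus no
projection increases any left side, and $\Pi(s)$ satisfies all
of~\eqref{eq:half}. Suppose that $p_i^\top\Pi(s)$ and $p_j^\top\Pi(s)$ both
exceed $\beta$, with $i<j$. The vector $p_{i+1}$ is a nonnegative
combination of $p_i$ and $p_j$ whose coefficients sum to at least one.
Hence $p_{i+1}^\top\Pi(s)>\beta$, contrary to~\eqref{eq:half}. This
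proves~(a). Property~(b) follows from $p_j^\top p_i\le\cos\psi$ for
$j\ne i$, together with $(\beta+1)(1+\cos\psi)=2\beta$ and
$(\beta+1)\cos\psi\le\beta$.

By (a), at most one term of the sum in~\eqref{eq:f} is nonzero. This term
replaces the component of $\Pi(s)$ along $p_i$ by $\beta+|\nu_i^\top x|$.
Since $\Pi$ is $1$-Lipschitz, the Jacobian of $f$ has norm at most one on
every piece. By (b),
\[
f(x,tp_i)=\min\{t,\ \beta+|\nu_i^\top x|\}\,p_i,\qquad 0\le t\le\beta+1 .
\]
This formula gives the remaining claims.
\end{proof}

\subsection{Lengths Induced by a Multiplier}\label{sec:lengths}

Throughout this subsection, $f$ is one of the two examples and $g$ is a
well-posed NN with $P$ cells. We assume that $\norm{g-f}\le\varepsilon$ on
$\mathcal U$ with $0\le\varepsilon\le1$. We also assume that a multiplier
of order $k$ certifies $\gamma=1+\varepsilon$ for $g$. Evaluating the terms
in Definition~\ref{def:order} on the signals of $g$ gives nonnegative
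functions $q_j(\bar u,\hat u)$, $j=1,\ldots,J$.

\begin{lem}\label{lem:local}
There is a vector-valued function $h$ such that, with
$q_0(\bar u,\hat u):=\norm{h(\bar u)-h(\hat u)}^2$,
\begin{equation}\label{eq:split}
\sum_{j=0}^Jq_j(\bar u,\hat u)
=\gamma^2\norm{\Delta u}^2-\norm{\Delta g}^2
\quad\forall\,\bar u,\hat u .
\end{equation}
Moreover, let $K$ be the closure of a cell. There are positive
semidefinite quadratic forms $N_{K,j}^2$ on the subspace parallel to $K$,
with $N_{K,j}\ge0$, such that
\begin{equation}\label{eq:local}
q_j(\bar u,\hat u)=N_{K,j}(\Delta u)^2\quad\forall\,\bar u,\hat u\in K .
\end{equation}
If $j\ge1$, then the seminorm $N_{K,j}$ vanishes on a subspace of
codimension at most $k$.
\end{lem}
\begin{proof}
Dropping the positive semidefinite part of the multiplier preserves
\eqref{eq:lmi}. The left side is then a globally nonnegative polynomial of
degree at most two. Hence it equals
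$\norm{H_1(\bar u,\bar w)-H_2(\hat u,\hat w)}^2$ for affine maps $H_1,H_2$.
Insert the signals of $g$. For $\bar u=\hat u$, this term and
$q_1,\ldots,q_J$ are nonnegative with sum zero, so they all vanish. Thus
$H_1$ and $H_2$ define the same function $h$ of the input, which
gives~\eqref{eq:split}.

Let $u_0$ be in the relative interior of $K$. On $K\times K$, the function
$q_j$ is a nonnegative polynomial of degree at most two that vanishes at
$(u_0,u_0)$. It is therefore a positive semidefinite form in
$(\bar u-u_0,\hat u-u_0)$. This form vanishes on the diagonal, so it
depends only on $\Delta u$. This proves~\eqref{eq:local}.

Finally, let $j\ge1$ and assume that $q_j$ involves at most $k$ neurons of
the first copy. The other case is symmetric. On $K$, each $w_i$ is
identically $v_i$ or identically zero. Hence $q_j$ depends on $\bar u\in K$
through at most $k$ affine functions. If $\Delta u$ is in the kernel of
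their linear parts, then $q_j(\bar u,\hat u)=q_j(\hat u,\hat u)=0$.
\end{proof}

Collect the seminorms in the vector $N_K=(N_{K,0},\ldots,N_{K,J})$. The
triangle inequality for each entry and \eqref{eq:split} give
\begin{equation}\label{eq:Nlip}
\norm{N_K(b)-N_K(b')}\le\norm{N_K(b-b')}\le2\norm{b-b'}.
\end{equation}
We define the \emph{length vector} $\lambda(I)\in\R^{J+1}$ of a segment $I$
as follows. Split $I$ into finitely many subsegments $[\bar u,\hat u]$,
each in the closure of one cell, and add the vectors
$(\sqrt{q_j(\bar u,\hat u)})_{j=0}^J$. By~\eqref{eq:local}, the sum is
unchanged under refinement. Hence it does not depend on the splitting.

Two points of a tight segment at distance $D\le\beta+1$ satisfy
$\norm{\Delta g}^2\ge D^2-4\varepsilon D$. Since $\gamma^2\le1+3\varepsilon$,
Equation~\eqref{eq:split} gives, for such points,
\begin{equation}\label{eq:eta}
\sum_{j=0}^Jq_j(\bar u,\hat u)\le\eta^2,\qquad
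\eta:=(\beta+1)\sqrt{7\varepsilon}.
\end{equation}
The next lemma shows that sliding a segment along parallel tight segments
nearly preserves its length vector. The estimate does not depend on the
shapes of the cells.

\begin{lem}\label{lem:ribbon}
Let $c:[0,1]\to\R^{n_u}$ and $D:[0,1]\to[0,\infty)$ be affine. Let $a$ be a
unit vector such that $a$ and $\dot c$ are linearly independent. Assume
that the chord $[c(\tau),c(\tau)+D(\tau)a]$ is tight for every $\tau$. Then
the segments $I_0$ and $I_1$ traced by $c$ and $c+Da$ satisfy
\[
\norm{\lambda(I_1)-\lambda(I_0)}\le2P\eta .
\]
\end{lem}
\begin{proof}
We may assume that $D\not\equiv0$. The chords fill a planar trapezoid or
triangle. The cells divide it into at most $P$ convex polygons with
disjoint interiors. For all but finitely many $\tau$, the chord at $\tau$
meets no vertex of these polygons. It is then divided at the points
$c(\tau)+t_i(\tau)a$, where $0=t_0<\cdots<t_r=D$ and each $t_i$ is affine
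near $\tau$.

Let $N^i$ be the seminorm vector of the polygon between $t_{i-1}$ and
$t_i$, and let $b_i:=\dot c+\dot t_ia$. For $0<i<r$, the vector $b_i$ points
along a segment shared by two polygons. Hence $N^i(b_i)=N^{i+1}(b_i)$
by~\eqref{eq:local}. Telescoping and \eqref{eq:Nlip} yield
\begin{equation}\label{eq:tele}
\norm{N^r(b_r)-N^1(b_0)}
\le\sum_{i=1}^r|\dot t_i-\dot t_{i-1}|\,\norm{N^i(a)} .
\end{equation}
The integrals of $N^1(b_0)$ and $N^r(b_r)$ over $\tau\in[0,1]$ are
$\lambda(I_0)$ and $\lambda(I_1)$.

Consider the contribution of one polygon, with seminorm vector $N_K$, to
the integral of the right side of~\eqref{eq:tele}. Its chord length is a
nonnegative concave function of $\tau$ on an interval. The total variation
of this function is at most twice its maximum $D_{\max}$. The longest chord
is tight and lies in $K$, so $D_{\max}\norm{N_K(a)}\le\eta$
by~\eqref{eq:eta}. Thus each polygon contributes at most $2\eta$.
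\end{proof}

\begin{lem}\label{lem:rot}
For every segment $I\subset B$, every $x\in B$, and $i=2,\ldots,d$,
\begin{align}
\norm{\lambda(T_iI)-\lambda(I)}&\le32P\eta,\label{eq:rotI}\\
\norm{h(T_ix)-h(x)}&\le8\eta.\label{eq:roth}
\end{align}
\end{lem}
\begin{proof}
It suffices to prove half of each bound for every reflection $R_i$. Split
$I$ into at most two segments on which $\nu_i^\top x$ does not change sign,
and let $I'$ be one of them. The maps $A_i$ and $E_i$ are affine on $I'$.
Apply Lemma~\ref{lem:ribbon} from $I'$ to $A_i(I')$ with $a=(0,p_i)$, and
from $A_i(I')$ to $E_i(I')$ with $a=(\pm\nu_i,0)$. If $I'$ has direction
$b\ne0$, then $\dot c$ is $(b,0)$ in the first case and
$(b,\pm(\nu_i^\top b)p_i)$ in the second. Thus $a$ and $\dot c$ are
independent, and the chords are tight by Lemma~\ref{lem:f}. This gives
$\norm{\lambda(E_i(I'))-\lambda(I')}\le4P\eta$.

The same estimate holds for $R_iI'$, and $E_i(R_iI')=E_i(I')$. Summing over
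the parts of $I$ gives $\norm{\lambda(R_iI)-\lambda(I)}\le16P\eta$.
Similarly, $x$ and $R_ix$ are joined by four tight segments. By
\eqref{eq:eta}, $h$ changes by at most $\eta$ along each of them.
\end{proof}

\subsection{Lower Bound for All Realizations}

The main result is stated next.

\begin{theorem}\label{thm:lower}
Let $f$ be the NN in Example~\ref{ex:small} or~\ref{ex:large}, where
$\theta$ satisfies~\eqref{eq:dioph}. There is a constant $c_*>0$, depending
only on $d$ and $\theta$, with the following property. Let $g$ be any
well-posed ReLU NN with $P$ cells, and assume that a multiplier of order
$d-1$ certifies the bound $\gamma$ for $g$. Then
\begin{equation}\label{eq:main}
\max\Big\{\gamma-1,\ \sup_{\mathcal U}\norm{g-f}\Big\}
\ge c_*\,P^{-(8+2\mu)} .
\end{equation}
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the left side of~\eqref{eq:main}. We take $c_*\le1$,
so we may assume that $\varepsilon\le1$. Increasing $\gamma$
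preserves~\eqref{eq:lmi}, so we may also assume that
$\gamma=1+\varepsilon$. The results of Section~\ref{sec:lengths} then apply
with $k=d-1$. Below, $C$ denotes positive constants that depend only on $d$
and $\theta$.

We first fix two such constants. Consider $L^2$ of the uniform probability
measure on the unit sphere of $\R^d$. The functions $\sqrt{b^\top Xb}$,
with $X\succeq0$ singular, form a cone in this space. The cone is closed
because the squared norm of such a function is $\operatorname{tr}(X)/d$. It
does not contain the constant $1$, so it has a distance $\chi>0$ from that
constant. Fix an integer
\begin{equation}\label{eq:Q}
Q\ge8\pi(d-1)(1+1/\chi).
\end{equation}

\emph{Step 1: A base point.}
Let $0<\rho\le1/4$. Call $x\in B$ bad if the closed ball in $\R^d$ with
center $x$ and radius $\rho$ is not contained in a single cell. A bad point
is within $\rho$ of the boundary of the intersection of its cell with $2B$.
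This intersection is convex, so its surface area is at most that of $2B$.
Hence the bad points have total volume at most $CP\rho$.

There are at most $2dP$ rotations $T_i^r$ with $2\le i\le d$ and
$0\le r\le P$. Choose $\rho=1/(CP^2)$ with $C$ large. A comparison of volumes
then gives a point $x_0$ with $\norm{x_0-e_1/2}\le1/4$ such that none of the
points $T_i^rx_0$ is bad.

Let $N^{i,r}$ be the seminorm vector of the cell of $T_i^rx_0$, restricted
to $\R^d$. Let $N=(N_0,\ldots,N_J)$ be the one at $x_0$. For a unit vector
$b\in\R^d$, apply~\eqref{eq:rotI} $r$ times to the segment
$[x_0,x_0+\rho b]\subset B$ and divide by $\rho$. This gives
\begin{equation}\label{eq:transport}
\norm{N^{i,r}(T_i^rb)-N(b)}\le CP^4\eta .
\end{equation}

\emph{Step 2: $N$ is nearly constant on the sphere.}
Fix $i$. Two of the $P+1$ points $T_i^rx_0$ lie in the same cell, say those
with exponents $r<r'$. Then $N^{i,r}=N^{i,r'}$. Set $n=r'-r\le P$.
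Apply~\eqref{eq:transport} to the pairs $(r',b)$ and $(r,T_i^nb)$ to obtain,
for every unit vector $b$,
\begin{equation}\label{eq:period}
\norm{N(T_i^nb)-N(b)}\le CP^4\eta .
\end{equation}
By Dirichlet's approximation theorem there is an integer $1\le n'\le Q$ with
$\delta:=\dist(n'n\alpha,\Z)\le1/Q$. Moreover, $\delta\ge c_0(QP)^{-\mu}$
by~\eqref{eq:dioph}. The map $T_i^{n'n}$ is a rotation by $\pm2\pi\delta$.
Hence every rotation $U$ of the $(e_1,e_i)$-plane is within $2\pi/Q$, in
operator norm, of a power of $T_i^n$ with exponent between $0$ and
$Q/\delta\le CP^\mu$. Equations~\eqref{eq:Nlip} and~\eqref{eq:period} give
\[
\norm{N(Ub)-N(b)}\le CP^{4+\mu}\eta+4\pi/Q .
\]
Every unit vector is mapped to $e_1$ by $d-1$ such rotations, one for each
$i$. Therefore every unit vector $b$ satisfies
\begin{equation}\label{eq:iso}
\norm{N(b)-N(e_1)}\le\omega:=CP^{4+\mu}\eta+\frac{4\pi(d-1)}{Q}.
\end{equation}

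\emph{Step 3: The QC terms are small.}
Let $j\ge1$. Since $k<d$, Lemma~\ref{lem:local} shows that $N_j$ has a
nontrivial kernel in $\R^d$. By the definition of $\chi$, the mean of
$(N_j(b)-N_j(e_1))^2$ over the sphere is at least $\chi^2N_j(e_1)^2$. Sum
over $j$ and use~\eqref{eq:iso} to get
\begin{equation}\label{eq:qcsmall}
\sum_{j=1}^JN_j(e_1)^2\le\omega^2/\chi^2 .
\end{equation}

\emph{Step 4: The remaining term is small.}
Take the two points $T_2^rx_0$ and $T_2^{r'}x_0$ from Step 2. The first
entry of $x_0$ is at least $1/4$, so their distance is at least
\[
\tfrac12|\sin(\pi n\alpha)|\ge\dist(n\alpha,\Z)\ge c_0P^{-\mu}.
\]
By~\eqref{eq:roth}, the values of $h$ at these points differ by at most
$8P\eta$. The points lie in one cell, so~\eqref{eq:local} gives a unit
vector $b$ with $N_0^{2,r}(b)\le CP^{1+\mu}\eta$.
Apply~\eqref{eq:transport} and~\eqref{eq:iso} to $T_2^{-r}b$. This yields
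\begin{equation}\label{eq:hsmall}
N_0(e_1)\le\omega+CP^{4+\mu}\eta .
\end{equation}

\emph{Step 5: The terms cannot all be small.}
Equations~\eqref{eq:Q}, \eqref{eq:qcsmall}, and~\eqref{eq:hsmall} imply
\[
\norm{N(e_1)}\le\tfrac12+CP^{4+\mu}\eta .
\]
On the other hand, $f$ vanishes at $x_0$ and $x_0+\rho e_1$, so
$\norm{\Delta g}\le2\varepsilon$ for this pair. By~\eqref{eq:split},
\[
\rho\norm{N(e_1)}=\sqrt{\gamma^2\rho^2-\norm{\Delta g}^2}
\ge\rho-2\varepsilon .
\]
Since $\varepsilon\le\eta$ and $1/\rho=CP^2$, the last two displays give
$1\le CP^{4+\mu}\eta$. Squaring and using $\eta^2=7(\beta+1)^2\varepsilon$
proves~\eqref{eq:main}.
\end{proof}

The bound does not depend on the number of QCs or on the size of the
weights and multipliers. The next corollary expresses it in terms of the
number of neurons.

\begin{cor}\label{cor:neurons}
Let $f$ be as in Theorem~\ref{thm:lower}. Let $g$ be a well-posed ReLU NN
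with $m$ neurons that satisfies~\eqref{eq:goal} with $L=1$, where $\gamma$
is certified by a multiplier of order $d-1$. Then $\varepsilon>0$ and
\[
m\ge\frac{\log_2(c_*/\varepsilon)}{8+2\mu}.
\]
If $g$ is feedforward with depth $\ell$, then
\[
m+1\ge(c_*/\varepsilon)^{1/((8+2\mu)n_u\ell)} .
\]
\end{cor}
\begin{proof}
The first two claims follow from~\eqref{eq:main} and $P\le2^m$. For the
last claim, the inputs of a layer are affine in $u$ once the patterns of the
earlier layers are fixed. At most $m$ affine functions on $\R^{n_u}$ produce
at most $\sum_{i\le n_u}\binom mi\le(m+1)^{n_u}$ patterns. Hence
$P\le(m+1)^{n_u\ell}$.
\end{proof}

By Lemma~\ref{lem:orderone}, Example~\ref{ex:small} gives the claim made
about~\eqref{eq:small} in Section~\ref{sec:intro}. In particular, no ReLU
architecture whose bound is guaranteed by LipSDP contains all piecewise
affine $1$-Lipschitz maps with certified bound one.

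Example~\ref{ex:large} with $d=k+1$ has $3k+2$ neurons and defeats order
$k$. On this NN the complete set gives the optimal value one, by
Proposition~\ref{prop:complete}. Any realization of the same map needs order
at least $k+1$ to give that value. This is more than a third of the number
of neurons in the original NN.

\section{A Matching Construction}\label{sec:upper}

This section shows that the logarithmic rate in Corollary~\ref{cor:neurons}
cannot be improved by choosing a different piecewise affine map. The
construction uses only LipSDP multipliers and produces equilibrium networks
of the type studied in~\cite{revay}.

\subsection{From Factorizations to Networks}

For a map $f$ with Lipschitz constant $L$, define the slack
\[
\kappa(\bar u,\hat u):=L^2\norm{\Delta u}^2-\norm{\Delta f}^2\ge0 .
\]

\begin{lem}\label{lem:realize}
Let $S$ be a finite set of inputs. Assume that
$\kappa(\bar u,\hat u)=\xi(\bar u)^\top\zeta(\hat u)$ on $S\times S$ for some
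maps $\xi,\zeta:S\to\R^m_{\ge0}$. Then, for every $\delta>0$, there is a
well-posed NN $g$ with $m$ neurons such that $\norm{g-f}\le\delta$ on $S$
and LipSDP certifies the bound $L$ for $g$.
\end{lem}
\begin{proof}
Since $\kappa(u,u)=0$, the vectors $\xi(u)$ and $\zeta(u)$ have disjoint
supports. Thus $t:=(\xi-\zeta)/\sqrt8$ satisfies $|t|=(\xi+\zeta)/\sqrt8$.
By the symmetry of $\kappa$,
\[
\norm{\Delta t}^2-\norm{\Delta|t|}^2
=-\tfrac12\Delta\xi^\top\Delta\zeta=\kappa(\bar u,\hat u).
\]
In other words, the assignment $(Lu,|t(u)|)\mapsto(f(u),t(u))$, $u\in S$,
preserves distances. It extends to an affine isometry of the affine hulls.
Precompose this isometry with the orthogonal projection onto the first hull.
The result is an affine $1$-Lipschitz map $\Theta$ on $\R^{n_u+m}$.

For $0<\sigma<1$, define $g$ by
\begin{equation}\label{eq:theta}
(y,v)=\Theta\big(Lu,\ \sigma(2w-v)\big),\qquad w=\Phi(v).
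\end{equation}
For fixed $(u,w)$, the right side of the first equation is a contraction in
$v$. Hence this equation can be solved for $(y,v)$ in the
form~\eqref{eq:lft}. It remains a contraction after substituting
$2w-v=|v|$, so the NN is well-posed. Increments that satisfy the affine
equation obey
\[
\norm{\Delta y}^2+\norm{\Delta v}^2
\le L^2\norm{\Delta u}^2+\norm{2\Delta w-\Delta v}^2 .
\]
This is~\eqref{eq:lmi} with $\gamma=L$ and the LipSDP multiplier
$\Lambda=2I$. Finally, for $u\in S$, convexity of the squared norm gives
\begin{align*}
\norm{y-f(u)}^2+\norm{v-t}^2&\le\big\|\sigma|v|-|t|\big\|^2\\
&\le\sigma\norm{v-t}^2+(1-\sigma)\norm t^2 .
\end{align*}
Thus $\norm{g-f}\le\delta$ on $S$ if $\sigma$ is close enough to one.
\end{proof}

The required factorization is based on repeated reflection, as
in~\cite{bental,kaibel}.

\begin{lem}\label{lem:fold}
For each integer $j\ge0$ there are $2j+2$ nonnegative functions on
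$\{0,1,\ldots,2^j\}$ such that every function $X\mapsto(X-c)^2$, $c\in\R$,
is a nonnegative combination of them.
\end{lem}
\begin{proof}
For $j=0$ take the indicators of the two points. For $j\ge1$, let
$X'=X-2^{j-1}$ and $c'=c-2^{j-1}$. Then
\begin{align*}
(X-c)^2={}&(|X'|-|c'|)^2\\
&+4\phi(X')\phi(-c')+4\phi(-X')\phi(c').
\end{align*}
Since $|X'|\in\{0,\ldots,2^{j-1}\}$, the claim follows by induction with the
two additional functions $\phi(\pm X')$.
\end{proof}

\subsection{The Optimal Rate}

\begin{theorem}\label{thm:upper}
Let the polytope $\mathcal U\subset\R^{n_u}$ be the union of $n_p$
full-dimensional polytopes. Let $f:\mathcal U\to\R^{n_y}$ be affine on each
of them and have Lipschitz constant $L$. There is a constant $C$ such that,
for every $\varepsilon\in(0,1)$, some well-posed implicit ReLU NN $g$ with at
most
\[
2n_un_p\log_2(1/\varepsilon)+C
\]
neurons satisfies $\sup_{\mathcal U}\norm{g-f}\le\varepsilon$ and has the
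bound $L$ certified by LipSDP.
\end{theorem}
\begin{proof}
Consider one piece $K$, on which $f$ has the Jacobian $F$. Enclose $K$ in a
cube whose axes are orthonormal eigenvectors of $L^2I-F^\top F\succeq0$.
Choose coordinates $X_1,\ldots,X_{n_u}$ in which this cube is
$[0,2^j]^{n_u}$. Let $S_K$ be the set of points of $K$ with integer
coordinates. The piece is convex with nonempty interior. Hence, for large
$j$, each of its points is within $C_12^{-j}$ of $S_K$, where $C_1$ does not
depend on $j$.

Fix $\hat u\in\mathcal U$, and let $u^\star$ minimize the convex quadratic
function $\kappa(\cdot,\hat u)$ on $K$. Expansion about $u^\star$ gives
\[
\kappa(u,\hat u)=\sum_{i=1}^{n_u}a_i\big(X_i(u)-X_i(u^\star)\big)^2+A(u)
\]
on $K$, where $a_i\ge0$ and $A$ is the affine part of the expansion. We have
$A\ge0$ on $K$ by first-order optimality and $\kappa(u^\star,\hat u)\ge0$.
Write each $u\in S_K$ in a fixed way as a convex combination of the $V_K$
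vertices of $K$. Then $A$ is a nonnegative combination of the $V_K$ weight
functions. Together with Lemma~\ref{lem:fold}, this gives $n_u(2j+2)+V_K$
nonnegative functions on $S_K$ that do not depend on $\hat u$. Every
$\kappa(\cdot,\hat u)$ is a nonnegative combination of them on $S_K$.

Let $S$ be the union of the sets $S_K$, and assign each of its points to one
$S_K$ that contains it. Set the functions of each piece to zero at all points
that are not assigned to that piece. Collect all these functions in $\xi$ and
their coefficients in $\zeta$. Lemma~\ref{lem:realize} with
$\delta=\varepsilon/2$ gives an NN $g$ with $n_un_p(2j+2)+\sum_KV_K$ neurons.
Both $f$ and $g$ are $L$-Lipschitz, so
\[
\sup_{\mathcal U}\norm{g-f}\le\varepsilon/2+2LC_12^{-j}.
\]
Take $j=\lceil\log_2(1/\varepsilon)\rceil+j_0$ with a sufficiently large
constant $j_0$.
\end{proof}

\begin{cor}\label{cor:tight}
Let $f$ be as in Theorem~\ref{thm:lower} and let $1\le k\le d-1$. Consider
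the well-posed ReLU NNs that satisfy~\eqref{eq:goal} with a multiplier of
order $k$. Their smallest number of neurons is
$\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{cor}
\begin{proof}
Combine Corollary~\ref{cor:neurons}, Theorem~\ref{thm:upper}, and
Lemma~\ref{lem:orderone}.
\end{proof}

\section{Conclusion}

This paper shows that no fixed order of multipliers makes the two-copy
Lipschitz analysis exact for all ReLU NNs, even if the NN may be replaced by
any other well-posed realization. On our examples, the complete set certifies
every bound above the Lipschitz constant without additional neurons.
Multipliers of order below $d$ require $\Theta(\log(1/\varepsilon))$ neurons
for accuracy $\varepsilon$, which is the rate that LipSDP already achieves.
The lower bound covers exact realizations and feedforward NNs. The matching
construction is implicit and approximates the map. The optimal rate for exact
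realizations, and for feedforward NNs of unbounded depth, is not determined
here.

\end{document}
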